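\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\OPEN}{\textsc{Auction}}
\newcommand{\FREEZE}{\textsc{AlgFreeze}}

\begin{document}

\title{\bfseries On the Complexity of Pareto-Optimal Maximin Fair Division}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to divide indivisible goods among $n$ agents with additive valuations so that the allocation is Pareto optimal and every agent receives an $\alpha$ fraction of her maximin share. Each requirement can be met in polynomial time on its own, with $\alpha=2/3$ or better. Barman and Krishnamurthy (2017) asked whether the two can be met together.

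For their guarantee the answer is negative unless $\mathrm{P}=\mathrm{NP}$: we show that the problem is strongly NP-hard for every $\alpha>1/2$, even on instances in which an exactly maximin fair allocation is easy to find.

We complement this with two algorithms. The first runs in pseudo-polynomial time and finds an exactly Pareto-optimal allocation with $\alpha=\Omega(1/\sqrt{n\log n})$. To our knowledge, the best previous guarantee in such time was $1/n$, and fractionally Pareto-optimal allocations cannot guarantee more than $O(1/n)$. The second runs in time polynomial in the input size and $1/\varepsilon$, and finds a $(1+\varepsilon)$-approximately Pareto-optimal allocation with $\alpha=\Omega(\sqrt{\varepsilon})$, independently of $n$. Its efficiency guarantee holds even against fractional allocations, and for that notion the order $\sqrt{\varepsilon}$ is optimal when $\varepsilon\ge 1/n^2$. Exact Pareto optimality with a constant $\alpha\le 1/2$ remains open.
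\end{abstract}

\section{Introduction}

A division of resources is usually judged by two criteria: whether it treats the participants fairly, and whether it wastes value. For divisible goods and additive valuations, a competitive equilibrium from equal incomes meets both and can be computed efficiently. For indivisible goods such an equilibrium need not exist, and the fairness criterion has to be relaxed.

A prominent relaxation is the \emph{maximin share} of Budish~\cite{budish}. This is the largest value $\mu$ such that the agent can split the goods into $n$ bundles, each worth at least $\mu$ to her. It is not always possible to give all agents their shares~\cite{kpw}. However, two thirds of every share can be guaranteed in polynomial time~\cite{kpw,amns,bk}, and the constant has since been improved~\cite{ghodsi,ag,hz}.

The standard criterion for the absence of waste is \emph{Pareto optimality}: no reallocation should help one agent without hurting another. As far as existence is concerned, the two criteria are compatible, because a Pareto improvement never takes an agent below a fraction of her share that she already has. This argument gives no efficient algorithm, since deciding whether a Pareto improvement exists is NP-complete~\cite{dekeijzer}.

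Barman and Krishnamurthy~\cite{bk} observed that their allocations satisfy a weaker efficiency property, sequenceability. They asked whether approximately maximin fair and Pareto-optimal allocations can be computed efficiently. This paper addresses their question for an arbitrary number of agents.

\subsection{Our Results and Techniques}

\noindent{\bf Hardness above one half:}
For every constant $\alpha>1/2$, finding a Pareto-optimal and $\alpha$-approximate maximin fair allocation is strongly NP-hard under additive valuations (Theorem~\ref{thm:hard}). Thus, unless $\mathrm P=\mathrm{NP}$, neither the $2/3$ guarantee nor any of its improvements can be efficiently combined with Pareto optimality.

The reduction is short. It uses the matching gadget of Lenstra, Shmoys, and Tardos~\cite{lst} as a small perturbation of an instance with identical valuations. The identical part forces all bundles in a fair allocation to have the same size. If the matching instance has a solution, then one allocation is best for all agents at once among bundles of that size, and Pareto optimality forces us to find such an allocation.

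\medskip
\noindent{\bf Exact Pareto optimality:}
For additive valuations we give a pseudo-polynomial algorithm that finds a Pareto-optimal allocation in which every agent receives an $\Omega(1/\sqrt{n\log n})$ fraction of her share (Theorem~\ref{thm:exact}). This is within a factor $O(\sqrt{\log n})$ of the guarantee of maximum Nash welfare, which is NP-hard to compute~\cite{mnw}.

The usual way to certify Pareto optimality is to exhibit prices at which every agent holds only goods of maximum value per unit price. Such a certificate also excludes fractional improvements, and this limits the fairness guarantee to $O(1/n)$; see Appendix~\ref{app:example}. Our certificate makes use of indivisibility. An agent may prefer a good to her own at the going prices, provided that this good alone costs more than her entire bundle.

We obtain the prices from an ascending auction in two stages. In the first stage all agents bid on all goods. Either the allocation becomes fair, or all but about $\sqrt{n/\log n}$ agents come to hold an expensive good. In the latter case we \emph{freeze} these goods and their owners, and the other agents continue to bid. Whenever another price comes close to the frozen prices, we freeze that good too and lower the price ceiling. Few agents take part in the second stage, so the ceiling falls by at most one half.

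\medskip
\noindent{\bf Approximate Pareto optimality:}
If efficiency is relaxed by a factor $1+\varepsilon$, then a fraction $\Omega(\sqrt\varepsilon)$ of every share can be guaranteed under additive valuations, in time polynomial in the input size and $1/\varepsilon$ (Theorem~\ref{thm:approx}). In particular, for fixed $\varepsilon$ the fraction is a constant. The efficiency guarantee holds against fractional allocations as well, and for this stronger notion no allocation rule can guarantee more than $O(\sqrt\varepsilon+1/n)$ (Proposition~\ref{prop:example}).

\medskip
\noindent{\bf Chores:}
For additive costs, the problem is strongly NP-hard for every approximation factor below $3/2$ (Appendix~\ref{app:chores}). This includes the factor $4/3$ achieved in~\cite{bk} without Pareto optimality.

\begin{remark}
These results do not determine the threshold for exact Pareto optimality. We have neither an algorithm nor a hardness proof for any constant $\alpha\in(0,1/2]$.
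\end{remark}

\subsection{Related Work}

Caragiannis et al.~\cite{mnw} showed that an allocation of maximum Nash welfare is Pareto optimal and envy-free up to one good (EF1), and that its worst-case maximin guarantee is $\Theta(1/\sqrt n)$. Barman, Krishnamurthy, and Vaish~\cite{bkv} compute an EF1 and Pareto-optimal allocation in pseudo-polynomial time; see also Garg and Murhekar~\cite{gm}. EF1 implies a $1/n$ fraction of the maximin share, and no more in general~\cite{abm}. We are not aware of a better previous guarantee with exact Pareto optimality in pseudo-polynomial time for general additive instances.

From~\cite{bkv} we take the ideas of balancing spending up to one good, rounding values to powers of $1+\delta$, and deducing exact Pareto optimality from integrality. Our bidding step follows the auction algorithms for market equilibria of Garg and Kapoor~\cite{gk}. The observation that a few unaffordable goods do not harm a share guarantee goes back to Budish~\cite{budish}. The new ingredient in our algorithm is the second stage, with its falling ceiling.

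Kulkarni, Mehta, and Taki~\cite{kmt} give an approximation scheme for maximin fairness together with approximate Pareto optimality when the number of agents is constant. Ebadian, Peters, and Shah~\cite{eps} obtain both properties exactly for weakly lexicographic and for factored bivalued valuations.

On the hardness side, Bez\'akov\'a and Dani~\cite{bd} used the gadget of~\cite{lst} to show that the Santa Claus problem is hard to approximate beyond $1/2$. Aziz et al.~\cite{aziz} study Pareto optimality subject to given endowments, and Gupta and Seetharaman~\cite{gs} classify the problem of deciding whether an exactly maximin fair allocation exists. In our hard instances, by contrast, the fairness constraint is easy to satisfy and a solution always exists.

\section{Notation and Preliminaries}\label{sec:prelim}

The set of agents is $[n]$ and the set of goods is $[m]$. Agent $i$ has an integer value $v_{i,g}\in\{0,1,\ldots,V\}$ for good $g$, and $v_i(S)=\sum_{g\in S}v_{i,g}$. An \emph{allocation} $\A=(A_1,\ldots,A_n)$ is a partition of the goods. A \emph{fractional allocation} may split goods among agents, with values extended linearly. An algorithm is \emph{pseudo-polynomial} if its running time is polynomial in $n$, $m$, and $V$. We write $H_n=\sum_{j=1}^n1/j$.

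\begin{definition}[Maximin Share]
The maximin share of agent $i$ is
\[
\mu_i:=\max_{(M_1,\ldots,M_n)}\ \min_{j\in[n]}v_i(M_j),
\]
where the maximum is over partitions of $[m]$. An allocation $\A$ is \emph{$\alpha$-approximate maximin fair} if $v_i(A_i)\ge\alpha\mu_i$ for all $i$.
\end{definition}

\begin{definition}[Pareto Optimality]
For $\gamma\ge1$, an allocation $\A$ is \emph{$\gamma$-Pareto optimal} if no allocation gives every agent $i$ value at least $\gamma v_i(A_i)$, with strict inequality for some agent. It is \emph{$\gamma$-fractionally Pareto optimal} if no fractional allocation does so. We omit $\gamma$ when it equals $1$.
\end{definition}

We will use the following standard observation.

\begin{lemma}\label{lem:remove}
Let $1\le d\le n$, and let $G$ be obtained by deleting $n-d$ goods from $[m]$. For every agent $i$, the set $G$ contains $d$ disjoint bundles, each of value at least $\mu_i$.
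\end{lemma}

\begin{proof}
The deleted goods meet at most $n-d$ bundles of a partition that attains $\mu_i$.
\end{proof}

In Sections~\ref{sec:exact} and~\ref{sec:approx} we assume that every $\mu_i$ is positive and that every good is valued positively by some agent. To arrange this, set aside the agents who value fewer than $n$ goods positively; their shares are zero. Then set aside the goods that no remaining agent values, and give each to an agent who values it most. The shares of the remaining agents do not decrease. If no agent remains, the allocation maximizes total value and we are done.

This step preserves Pareto optimality. Suppose that the reduced instance is allocated Pareto optimally, and consider a reallocation that hurts nobody. It must leave all the remaining goods with the remaining agents, because otherwise returning such a good to an agent who values it would give a Pareto improvement in the reduced instance. So the remaining agents do not gain. The other agents do not gain either, since their goods are already allocated to maximize total value. The step also preserves our approximate guarantees, because we prove them by showing that the remaining agents cannot all obtain $1+\varepsilon$ times their values.

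\section{Hardness above One Half}\label{sec:hard}

\begin{theorem}[Main Hardness Result]\label{thm:hard}
Fix $\alpha\in(1/2,1]$. Under additive valuations it is NP-hard to find an allocation that is Pareto optimal and $\alpha$-approximate maximin fair. This holds even if all values belong to a set of four positive integers that depends only on $\alpha$, and an exactly maximin fair allocation is supplied with the input.
\end{theorem}

\subsection{The Gadget of Lenstra, Shmoys, and Tardos}\label{sec:gadget}

An instance of three-dimensional matching consists of disjoint sets $X,Y,Z$ of size $q$ and a collection of $n$ triples in $X\times Y\times Z$. Deciding whether some $q$ of the triples cover all elements is NP-complete~\cite{gj}. We may assume that $q\ge3$ and that each $x\in X$ lies in $n_x\ge1$ triples.

Create one agent for each triple. Each element of $Y\cup Z$ is a good of \emph{size} $1$. For each $x\in X$ there are $n_x-1$ goods of \emph{type} $x$, each of size $2$. The total size is $2q+2(n-q)=2n$. Agent $(x,y,z)$ \emph{likes} $y$, $z$, and the goods of type $x$.

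Call an allocation \emph{balanced} if every bundle has size exactly $2$. Call it \emph{perfect} if, in addition, every agent likes all the goods she receives. A balanced allocation is easy to construct, by pairing the goods of size $1$ arbitrarily.

\begin{lemma}[\cite{lst}]\label{lem:gadget}
A perfect allocation exists if and only if the matching instance has a solution.
\end{lemma}

\begin{proof}
Given a solution, give each chosen triple its two elements of $Y\cup Z$, and give each other triple a good of its type.

Conversely, in a perfect allocation exactly $n_x-1$ of the agents containing $x$ receive a good of size $2$. The remaining one receives her own $y$ and $z$. These $q$ agents form a solution.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

Choose an integer $L>2\alpha/(2\alpha-1)$. Then
\begin{equation}\label{eq:L}
L<2\alpha(L-1)\le2(L-1).
\end{equation}
An agent values a good at $L$ times its size if she likes it, and at $L-1$ times its size otherwise.

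We first determine the shares. Every bundle of size $2$ is worth at least $2(L-1)$, so $\mu_i\ge2(L-1)$. A partition that is not balanced has a bundle of size at most $1$, which is worth at most $L$. A balanced partition contains $q\ge3$ pairs of goods of size $1$, and agent $i$ likes neither good in one of these pairs. Hence $\mu_i=2(L-1)$.

It follows that every balanced allocation is exactly maximin fair. Repeated Pareto improvements turn such an allocation into a Pareto-optimal one, so the required allocation exists. By~(\ref{eq:L}), it also follows that every $\alpha$-approximate maximin fair allocation is balanced.

Now let $\A$ be Pareto optimal and $\alpha$-approximate maximin fair. Since $\A$ is balanced, $v_i(A_i)\le2L$ for all $i$, and equality holds for all $i$ exactly when $\A$ is perfect. If a perfect allocation exists, it gives every agent $2L$, so it Pareto dominates $\A$ unless $\A$ is itself perfect. By Lemma~\ref{lem:gadget}, checking whether $\A$ is perfect decides the matching instance. \qed

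\begin{remark}
The question in~\cite{bk} also covers submodular valuations, where Pareto optimality is already hard by itself. Let an agent's value be the smaller of $2$ and the total size of the goods that she holds and likes. This valuation is monotone and submodular, and an allocation gives every agent her maximum value exactly when it is perfect.
\end{remark}

\section{Exact Pareto Optimality}\label{sec:exact}

\begin{theorem}[Main Result for Exact Pareto Optimality]\label{thm:exact}
Given $n$ agents with additive valuations and integer values in $\{0,\ldots,V\}$ for $m$ goods, we can find, in time polynomial in $n$, $m$, and $V$, a Pareto-optimal allocation $\A$ such that
\[
v_i(A_i)\ \ge\ \frac{\mu_i}{20\sqrt{nH_n}}\qquad\text{for all }i\in[n].
\]
For any $\varepsilon\in(0,1]$, the same fairness guarantee with $(1+\varepsilon)$-Pareto optimality can be obtained in time polynomial in $n$, $m$, $\log V$, and $1/\varepsilon$.
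\end{theorem}

We first describe the auction, which we will use again in Section~\ref{sec:approx}. We then add the freezing stage.

\subsection{An Ascending Auction}

The auction has rational parameters $0<\delta\le\lambda\le1/6$ and an integer parameter $0\le k\le n$. Let $w_{i,g}$ be $v_{i,g}$ rounded up to a power of $1+\delta$, with zero values left unchanged.

We maintain an allocation $\A$ and a \emph{multiplier} $a_i$ for each agent. The \emph{price} of a good $g\in A_i$ is $p_g:=a_iw_{i,g}$, and $p(S):=\sum_{g\in S}p_g$. We call $p(A_i)$ the \emph{spending} of agent $i$. Her \emph{remainder} is her spending minus the price of her most expensive good, or zero if $A_i$ is empty.

Initially every multiplier equals
\[
a_0:=\frac{\lambda}{2mV},
\]
and each good $g$ belongs to an agent with the largest $w_{i,g}$. The initial prices are positive and sum to at most $\lambda$.

All agents and goods start out \emph{active}. Later we will freeze a good together with its owner, so that active agents always own only active goods. There is also a spending \emph{target} $\ell\in[\lambda,1/6]$. An active agent $i$ with $p(A_i)<\ell$ may \emph{bid}, as follows.
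\begin{itemize}
\item If some active good $g$ has $p_g<a_iw_{i,g}$, she takes one such good from its owner. The owner may be active or frozen.
\item Otherwise, she multiplies $a_i$ by $1+\delta$.
\end{itemize}

\begin{lemma}\label{lem:inv}
The following hold throughout any sequence of bids.
\begin{enumerate}
\item[(i)] Prices never decrease. When a good changes hands, its price is multiplied by exactly $1+\delta$.
\item[(ii)] If agent $i$ and good $g$ are active, then $a_iv_{i,g}\le a_iw_{i,g}\le(1+\delta)p_g$.
\item[(iii)] If $g\in A_i$, then $p_g\le(1+\delta)a_iv_{i,g}$.
\item[(iv)] An agent's multiplier, spending, and remainder can increase only when she bids. Her remainder is at most twice the target at her last bid, and at most $\lambda$ if she has not bid.
\end{enumerate}
In particular, no agent owns two goods of price at least $1/2$.
\end{lemma}

\begin{proof}
Neither kind of bid lowers a price. Statement (ii) holds initially. It is preserved because $a_i$ is raised only when $a_iw_{i,g}\le p_g$ for all active goods. All prices and all positive products $a_iw_{i,g}$ are $a_0$ times a power of $1+\delta$, so (ii) gives the rest of (i). Statement (iii) follows from $w_{i,g}\le(1+\delta)v_{i,g}$.

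Between her own bids an agent can only lose goods. If she takes a good, her new remainder is at most her old spending, which is below $\ell$. If she raises her multiplier, her new spending is below $(1+\delta)\ell\le2\ell$. This proves (iv). The last assertion holds because every remainder is at most $1/3$.
\end{proof}

The first stage, Algorithm~\ref{alg:open}, lets agents bid with target $\lambda$.

\begin{algorithm}[H]
\caption{The first stage, $\OPEN$}\label{alg:open}
\begin{algorithmic}[1]
\STATE Initialize the allocation and the multipliers as above, and set $\ell\leftarrow\lambda$.
\WHILE{fewer than $n-k$ goods have price at least $1$, and some agent $i$ has $p(A_i)<\lambda$}
\STATE Agent $i$ bids.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

A price can reach $1$ only when the good changes hands, so each bid adds at most one good of price at least $1$. Hence, when $\OPEN$ stops, either every agent spends at least $\lambda$, or exactly $n-k$ goods have price at least $1$. These goods have distinct owners.

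\subsection{Freezing under a Falling Ceiling}

For the rest of this section, set
\[
k:=\left\lceil\sqrt{n/H_n}\right\rceil,\qquad \lambda:=\frac1{6kH_k}.
\]
In the second stage, $d$ denotes the number of active agents. Define the targets and the ceilings by
\[
\ell_d:=\frac{\lambda k}{d}\quad(1\le d\le k),\qquad
c_d:=1-3\sum_{j=d+1}^k\ell_j\quad(0\le d\le k).
\]
Thus $\lambda=\ell_k\le\cdots\le\ell_1\le1/6$. The ceilings satisfy $c_{d-1}=c_d-3\ell_d$, and they fall from $c_k=1$ to $c_0=1/2$.

\begin{algorithm}[H]
\caption{Computation of a fair and Pareto-optimal allocation, $\FREEZE$}\label{alg:freeze}
\begin{algorithmic}[1]
\STATE Run $\OPEN$. If every agent spends at least $\lambda$, return $\A$.
\STATE Freeze the $n-k$ goods of price at least $1$ and their owners. Set $d\leftarrow k$.
\WHILE{$d\ge1$}
\IF{some active good has price at least $c_{d-1}$}
\STATE Freeze one such good and its owner. Set $d\leftarrow d-1$.
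\ELSIF{some active agent $i$ has $p(A_i)<\ell_d$}
\STATE Agent $i$ bids, with target $\ell_d$.
\ELSE
\STATE Return $\A$.
\ENDIF
\ENDWHILE
\STATE Return $\A$.
\end{algorithmic}
\end{algorithm}

A frozen agent keeps her frozen good forever. Her other goods stay active, and she may lose them. While $d$ agents are active, every frozen good has price at least $c_d\ge1/2$. So, by Lemma~\ref{lem:inv}, the good chosen for freezing always has an active owner, and the algorithm is well defined.

The next lemma is the reason for lowering the ceiling. It shows that an agent cannot afford the goods that she was not allowed to bid on.

\begin{lemma}\label{lem:afford}
In the second stage, every active good has price below $1$. Moreover, if good $g$ was frozen before the last bid of agent $i$, then at termination
\[
p_g\ge p(A_i)+\lambda.
\]
\end{lemma}

\begin{proof}
Consider a bid made with $d$ active agents. Just before it, every active price is below $c_d-3\ell_d$. If the bidder takes a good, her spending becomes at most
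\[
\ell_d+(1+\delta)(c_d-3\ell_d)\ \le\ c_d-2\ell_d+\delta\ \le\ c_d-\ell_d.
\]
If she raises her multiplier, her spending becomes at most $2\ell_d$. This is also at most $c_d-\ell_d$, because $c_d\ge1/2\ge3\ell_d$.

Active prices are below $1$ at the start of the stage, and a bid changes only prices of goods that the bidder then owns. This gives the first statement. The second follows because the goods already frozen cost at least $c_d$, and an agent's spending does not increase after her last bid.
\end{proof}

We next bound the shares in terms of prices. In the first stage, call a good \emph{ordinary} if its price is below $1$. In the second stage, call it ordinary if it is active. In either stage, the other goods have distinct owners and are their owners' most expensive goods. Let $D$ be the number of agents who own only ordinary goods, and let $R$ be the sum of all remainders.

\begin{lemma}\label{lem:share}
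Whenever $D\ge1$, every active agent $i$ satisfies
\[
a_i\mu_i\le(1+\delta)\left(1+\frac RD\right)\qquad\text{and}\qquad a_i\le1+\delta.
\]
During $\OPEN$, this holds for every admissible choice of the parameters.
\end{lemma}

\begin{proof}
Each ordinary good is either counted in a remainder or is the most expensive good of one of the $D$ agents. So the ordinary goods cost at most $D+R$ in total. Exactly $n-D$ goods are not ordinary. By Lemma~\ref{lem:remove}, the ordinary goods contain $D$ disjoint bundles worth at least $\mu_i$ each, and one of these costs at most $1+R/D$. Lemma~\ref{lem:inv}(ii) now gives the first inequality.

Since $\mu_i>0$, some ordinary good has $v_{i,g}\ge1$. Its price is below $1$, so Lemma~\ref{lem:inv}(ii) also gives the second inequality.
\end{proof}

\begin{lemma}\label{lem:time}
Both algorithms make $O\big((n+m)\delta^{-1}\log(mV/\lambda)\big)$ bids.
\end{lemma}

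\begin{proof}
An agent who has just raised her multiplier spends less than $1$, so $D\ge1$ at that moment. By Lemma~\ref{lem:share}, all multipliers therefore stay in $[a_0,2]$, and all prices stay in $[a_0,4V]$. Each bid multiplies one of these quantities by $1+\delta$.
\end{proof}

The exponents of $1+\delta$ that occur obey the same bound. So, for our choices of the parameters, exact rational arithmetic takes time polynomial in $n$, $m$, $\log V$, and $1/\delta$.

\subsection{Proof of Theorem~\ref{thm:exact}}

Run $\FREEZE$ with $\delta=\lambda/(10nm^2V^2)$ for the first statement, and with $\delta=\min\{\lambda/2,\varepsilon/3\}$ for the second. In both cases $\delta\le1/12$, and Lemma~\ref{lem:time} gives the running time.

\medskip
\noindent\emph{Fairness.}
In the first stage, $R\le2\lambda n$ by Lemma~\ref{lem:inv}(iv). In the second stage, the agent frozen when $j$ agents were active has remainder at most $2\ell_j$. So, with $d$ active agents,
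\[
R\ \le\ 2\lambda(n-k)+2\sum_{j=d+1}^k\ell_j+2d\ell_d\ \le\ 2\lambda n+\frac13\ =:\ R^*.
\]

Fix an agent $i$. Apply Lemma~\ref{lem:share} just before she is frozen, or at termination if she is never frozen. Her multiplier does not change afterwards. With the value of $D$ at that moment, Lemma~\ref{lem:inv}(iii) gives, for her final bundle,
\[
\frac{v_i(A_i)}{\mu_i}\ \ge\ \frac1{(1+\delta)^2}\cdot\frac{p(A_i)}{1+R^*/D}.
\]
There are three cases.
\begin{itemize}
\item The algorithm returns after the first stage. Then $p(A_i)\ge\lambda$ and $D\ge k$.
\item It returns in the second stage, with agent $i$ active. Then $p(A_i)\ge\lambda k/D$ and $D\le k$.
\item Agent $i$ is frozen. Then $p(A_i)\ge1/2\ge\lambda k$ and $D\ge1$.
\end{itemize}
In each case,
\[
\frac{p(A_i)}{1+R^*/D}\ \ge\ \frac{\lambda k}{k+R^*}\ =\ \frac1{6kH_k+2n/k+2H_k}\ \ge\ \frac1{16\sqrt{nH_n}}.
\]
The last step uses $\sqrt{n/H_n}\le k\le2\sqrt{n/H_n}$ and $H_k\le H_n\le n$. Since $(1+\delta)^2\le5/4$, the fairness guarantee follows.

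\medskip
\noindent\emph{Pareto optimality.}
Consider the final prices and multipliers, an agent $i$, and any bundle $B$. If $B$ contains a good that was frozen before her last bid, then Lemma~\ref{lem:afford} gives
\begin{equation}\label{eq:frozen}
p(B)\ge p(A_i)+\lambda.
\end{equation}
Otherwise, Lemma~\ref{lem:inv}(ii) applied to every good of $B$ right after her last bid, or at the start if she never bid. Since then her multiplier has stayed fixed and no price has fallen. Together with Lemma~\ref{lem:inv}(iii), this gives
\begin{equation}\label{eq:seen}
p(B)\ge\frac{a_iv_i(B)}{1+\delta}\qquad\text{and}\qquad p(A_i)\le(1+\delta)a_iv_i(A_i).
\end{equation}
As $a_i\le2$ and every bundle is worth at most $mV$, these inequalities imply
\begin{equation}\label{eq:diff}
p(B)-p(A_i)\ \ge\ a_i\big(v_i(B)-v_i(A_i)\big)-4\delta mV.
\end{equation}

For the first statement, suppose that $\B$ Pareto dominates $\A$. Every agent satisfies~(\ref{eq:frozen}) or~(\ref{eq:diff}) with $B=B_i$. By integrality, some agent gains at least $1$ in value. Since $a_i\ge a_0$ and $\lambda\ge a_0$, summing over the agents gives
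\[
\sum_i\big(p(B_i)-p(A_i)\big)\ \ge\ a_0-4\delta nmV\ =\ \frac{\lambda}{10mV}\ >\ 0.
\]
This is impossible, because $\A$ and $\B$ partition the same goods.

For the second statement, suppose that $v_i(B_i)\ge(1+\varepsilon)v_i(A_i)$ for all $i$. Every agent has positive spending, and $(1+\delta)^2<1+\varepsilon$. So either~(\ref{eq:frozen}) or~(\ref{eq:seen}) gives $p(B_i)>p(A_i)$ for every $i$, which is again impossible. \qed

\section{Approximate Pareto Optimality}\label{sec:approx}

We now show that a small loss in efficiency makes the fairness guarantee independent of the number of agents.

\begin{theorem}[Main Result for Approximate Pareto Optimality]\label{thm:approx}
Given additive valuations and $\varepsilon\in(0,1]$, we can find, in time polynomial in $n$, $m$, $\log V$, and $1/\varepsilon$, a $(1+\varepsilon)$-fractionally Pareto-optimal allocation $\A$ such that
\[
v_i(A_i)\ge\frac{\sqrt\varepsilon}{40}\,\mu_i\qquad\text{for all }i\in[n].
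\]
\end{theorem}

We use the following result of Barman and Krishnamurthy~\cite{bk}: under additive valuations, a $2/3$-approximate maximin fair allocation can be found in polynomial time.

\subsection{Repairing the Outcome of the Auction}

Choose a rational $\lambda\in[\sqrt\varepsilon/7,\sqrt\varepsilon/6]$, and run $\OPEN$ with $\delta=\lambda^2$ and $k=\lfloor\lambda n\rfloor$. From now on, the prices and multipliers are fixed at their final values. If every agent spends at least $\lambda$, we return the allocation.

Otherwise, exactly $n-k$ goods have price at least $1$. Let $U$ be the set of agents who own no good of price at least $\lambda$, so that $1\le|U|\le k$. Reserve the most expensive good of each agent outside $U$, and let $G$ be the set of unreserved goods. We modify the allocation in three steps.
\begin{enumerate}
\item Compute a $2/3$-approximate maximin fair allocation $(C_i)_{i\in U}$ for the instance with agents $U$ and goods $G$. By Lemma~\ref{lem:remove}, $v_i(C_i)\ge2\mu_i/3$.
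\item For each $i\in U$, sort $C_i$ in nonincreasing order of $v_{i,g}/p_g$. Let $T_i$ be the shortest prefix with $v_i(T_i)\ge\lambda v_i(C_i)$.
\item Move the goods in $T_i$ to agent $i$, for each $i\in U$. Leave all other goods where the auction put them.
\end{enumerate}

The goods in $G$ carry an $O(\lambda)$ fraction of the total price, and we move only short prefixes of the bundles $C_i$. This is the source of the square root.

\begin{lemma}\label{lem:moved}
The goods that are moved have total price at most $6\lambda^2p([m])$.
\end{lemma}

\begin{proof}
Every remainder is at most $2\lambda$, and the goods owned by agents in $U$ cost less than $\lambda$ each. So every good in $G$ costs at most $2\lambda$, and
\[
p(G)\le2\lambda n+\lambda|U|\le3\lambda n.
\]
Without its last good, $T_i$ has less than a $\lambda$ fraction of the value of $C_i$. By the sorting order, it then has at most a $\lambda$ fraction of the price of $C_i$. Hence $p(T_i)\le\lambda p(C_i)+2\lambda$, and
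\[
\sum_{i\in U}p(T_i)\ \le\ 3\lambda^2n+2\lambda k\ \le\ 5\lambda^2n.
\]
Finally, $p([m])\ge n-k\ge5n/6$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}

The running time follows from Lemma~\ref{lem:time}.

For fairness, apply Lemma~\ref{lem:share} right after the last increase of $a_i$, or at the start if there was none. At that moment $D\ge\max\{k,1\}\ge\lambda n/2$ and $R\le2\lambda n$. Therefore $a_i\mu_i\le5(1+\delta)$. By Lemma~\ref{lem:inv}(iii), an agent who retains goods of total price at least $\lambda$ from the auction has value at least
\[
\frac{\lambda\mu_i}{5(1+\delta)^2}\ \ge\ \frac{\sqrt\varepsilon}{40}\,\mu_i.
\]
If no repair is needed, this covers all agents. Otherwise it covers the agents outside $U$, who keep their reserved goods. Each agent $i\in U$ receives $v_i(T_i)\ge2\lambda\mu_i/3$, which is larger still.

For efficiency, consider the weighted welfare in which agent $i$ has weight $a_i$. Nothing was frozen, so by Lemma~\ref{lem:inv}(ii) every fractional allocation has weighted welfare at most $(1+\delta)p([m])$. By Lemmas~\ref{lem:inv}(iii) and~\ref{lem:moved}, our allocation has weighted welfare at least
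\[
\frac{1-\varepsilon/6}{1+\delta}\,p([m]).
\]
Moreover,
\[
(1+\varepsilon)(1-\varepsilon/6)\ \ge\ 1+\frac{2\varepsilon}{3}\ >\ \left(1+\frac{\varepsilon}{36}\right)^2\ \ge\ (1+\delta)^2.
\]
So no fractional allocation gives every agent $1+\varepsilon$ times her value. \qed

\section{Conclusions}

Under additive valuations, Pareto optimality has no effect on which fractions of the maximin share can be guaranteed. Unless $\mathrm P=\mathrm{NP}$, it does affect which fractions can be computed efficiently, since every constant above $1/2$ becomes hard. For smaller fractions, prices that place a few goods out of reach improve the guarantee from $1/n$ to $\Omega(1/\sqrt{n\log n})$ in pseudo-polynomial time.

The main open question is whether some positive constant, perhaps $1/2$, can be efficiently combined with exact Pareto optimality. Our reduction stops at $1/2$, because at that point fairness no longer determines the sizes of the bundles. Our algorithm stops near $1/\sqrt n$, because each good frozen in the second stage uses up part of the price range. It would also be interesting to make the exact version of Theorem~\ref{thm:exact} run in time polynomial in $\log V$.

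\appendix

\section{Fair Division of Chores}\label{app:chores}

For chores, every agent has nonnegative additive costs and all chores must be assigned. An agent's share is the minimum, over $n$-partitions, of her largest cost for a bundle. An allocation is $\alpha$-approximate maximin fair if every agent's cost is at most $\alpha$ times her share.

\begin{theorem}[Main Result for Chores]
Fix $\alpha\in[1,3/2)$. Under additive costs it is strongly NP-hard to find a Pareto-optimal and $\alpha$-approximate maximin fair allocation of chores, even if an exactly maximin fair allocation is supplied with the input.
\end{theorem}

\begin{proof}
Use the gadget of Section~\ref{sec:gadget}, and choose an integer $L>2\alpha/(3-2\alpha)$. A chore costs an agent $L$ times its size if she likes it, and $L+1$ times its size otherwise.

A partition that is not balanced has a bundle of size at least $3$, whose cost is at least $3L>2\alpha(L+1)$. A balanced partition contains a pair of chores of size $1$, neither of which the agent likes. So every share equals $2(L+1)$. Every balanced allocation is therefore exactly maximin fair, and every $\alpha$-approximate maximin fair allocation is balanced.

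In a balanced allocation every agent has cost at least $2L$, with equality for all agents exactly when the allocation is perfect. Thus, if a perfect allocation exists, every balanced Pareto-optimal allocation is perfect. Lemma~\ref{lem:gadget} completes the reduction.
\end{proof}

The factor $2$ is attainable. Aziz, Moulin, and Sandomirskiy~\cite{ams} compute in polynomial time a Pareto-optimal allocation in which each agent's cost exceeds a $1/n$ fraction of her total cost by at most the cost of one chore. Each of these two quantities is at most her share.

\section{Examples}\label{app:example}

\subsection{The Limits of Fractional Pareto Optimality}

The following example shows that Theorem~\ref{thm:approx} is tight up to a constant factor when $\varepsilon\ge1/n^2$. Its case $\varepsilon=0$ shows that the guarantee of Theorem~\ref{thm:exact} cannot be obtained from fractionally Pareto-optimal allocations when $n$ is large.

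\begin{proposition}\label{prop:example}
Let $n$ and $\varepsilon\ge0$ satisfy $3\sqrt\varepsilon+6/n\le1$. There is an additive instance with $n$ agents in which every $(1+\varepsilon)$-fractionally Pareto-optimal allocation gives some agent $i$ less than $(3\sqrt\varepsilon+6/n)\mu_i$.
\end{proposition}

\begin{proof}
Let $s=\lceil n\sqrt{2\varepsilon}\rceil+2$, so that $2s/n\le3\sqrt\varepsilon+6/n\le1$. There are $n-1$ large goods, each worth $n$ to everyone. There are also small goods $t_1,\ldots,t_n$, where $t_i$ is worth $s$ to agent $i$ and $1$ to every other agent. Placing all the small goods in one bundle shows that $\mu_i\ge n$. The largest possible total value is
\[
W^*=n(n-1)+ns\le2n^2.
\]

Suppose that $\A$ gives every agent value at least $2s$. Some agent has no large good, so she holds at least $s$ small goods that she values at $1$. The total value $W$ of $\A$ therefore satisfies $W\le W^*-s(s-1)$. Since $s(s-1)>2\varepsilon n^2\ge\varepsilon W$, we get $(1+\varepsilon)W<W^*$.

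Now give each agent $i$ the good $t_i$, together with fractions of large goods worth $(1+\varepsilon)v_i(A_i)-s\ge0$ to her. This uses large goods of total value $(1+\varepsilon)W-ns<n(n-1)$, so it is feasible and leaves a surplus. Handing out the surplus shows that $\A$ is not $(1+\varepsilon)$-fractionally Pareto optimal.
\end{proof}

\end{document}
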